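# Attribute Exposure under Differential Privacy: A Tight Quadratic Law for Arbitrary Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Privacy (DP) is often deployed with budgets so large that its general bounds on attack performance are vacuous. The bounds that survive at large budgets assume that the target is hard to guess. This is difficult to justify when attributes are correlated and the adversary already knows many of them.

We prove a guarantee that assumes nothing about the population. Suppose that each entry of the adversary's background knowledge is independently missing, or replaced by noise, with probability $q\le 1/2$. Then an $\varepsilon$-DP model improves inference by $\gamma$ over the best imputation for at most $O(\varepsilon^2/(q\gamma^4))$ attributes. This number does not depend on how many attributes a record has, on their alphabets, or on their correlations. It is optimal simultaneously in $\varepsilon\ge1$, $q$ and small $\gamma$.

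On all remaining attributes, the standard advantage of any attack equals, up to $\gamma$, that of a membership test that never sees the attribute. We also give a prior-free bound for data reconstruction. Finally, we determine how much utility can be gained by calibrating noise to attribute inference. For publishing $d$ counts, the error needed to protect typical attributes in every population is of order $d^{1/4}$, whereas protecting membership needs order $\sqrt d$.

## CCS Concepts

• **Security and privacy** → **Data anonymization and sanitization**; • **Mathematics of computing** → *Information theory*.

## Keywords

Differential Privacy, Attribute Inference, Imputation, Adversarial Bound, Noise Calibration

## 1 Introduction

Models trained on personal data are useful because they capture how attributes depend on each other. The same dependencies make their privacy risk hard to assess. A correct guess about a person may come from the model's memory of that person, or from facts about everybody. Differential Privacy (DP) [9] limits the first source through a budget $\varepsilon$. A practitioner who must choose $\varepsilon$ needs to know what each value allows an attack to do.

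Guerra-Balboa, Sauer, and Strufe [14] studied this question for Membership Inference Attacks (MIAs), Attribute Inference Attacks (AIAs), and Data Reconstruction Attacks (DRAs). They argued that counting population-level inference as leakage, the *privacy fallacy*, leads to needlessly small budgets. Their metric, Unbiased Reconstruction Robustness (U-ReRo), subtracts the success of the attack on a non-participant. It yields a bound on the attribute advantage of every attack strategy.

The large budgets used in practice remain unexplained. Without information about the population, this bound and its successors [13, 18] approach their trivial values as $\varepsilon$ grows. Guarantees for large budgets exist when the target has high entropy [2, 3, 7]. However, this entropy must remain high *after* conditioning on what the adversary knows, which a data curator can rarely verify.

There is a real obstacle here. Against an adversary who knows all other attributes exactly, one noisy parity bit exposes every attribute of a record. In this work, we show that the obstacle disappears as soon as the adversary's knowledge contains some independent noise. The budget then limits the *number* of attributes that the model exposes, in every population. For independent attributes, a classical entropy argument bounds this number by $O(\varepsilon)$. Correlations can raise it to order $\varepsilon^2$, and no further.

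The contributions of this paper are:

- We prove that an $\varepsilon$-DP mechanism gives a gain of $\gamma$ over imputation on at most $2\varepsilon^2/((1-q)^3q\gamma^4)$ attributes, where $q$ is the noise rate of the background knowledge (Theorem 5.2). The adversary need not know which entries are corrupted. We give versions for each released model, each individual record, and approximate and concentrated DP.
- We prove a matching lower bound in all three parameters (Theorem 6.1). For records with $d$ attributes, the critical budget is of order $\sqrt d$.
- We show that, outside this bounded set of attributes, every attribute advantage is explained by membership inference and imputation alone (Proposition 7.1).
- We prove a prior-free bound for reconstruction from a noisy copy of the record (Theorem 8.1).
- We show that $d^{1/4}$ is the critical error for publishing $d$ counts. The lower bound covers every mechanism, whether or not it satisfies DP (Theorem 8.2).

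The main body states the results and explains the ideas behind them. Complete proofs are in Appendix A.

## 2 Related Work

Yeom et al. [30] defined the attribute advantage, and Balle et al. [2] defined reconstruction robustness. U-ReRo [14] connects the two, following the view that statistical inference is not a privacy violation [6]. Later work extends it to auxiliary knowledge [13]. Kulynych et al. [18] bound success relative to the best model-free baseline, which is also our point of comparison. Swanberg et al. [28] treat general priors and several targets. These bounds concern one inference goal, and at large budgets they are informative only when its baseline success is small.

Bhowmick et al. [3] and Cairney-Leeming et al. [7] study large budgets directly. The latter find a transition for reconstruction at a budget of order $d$, for priors with entropy of order $d$. We allow every prior, and the critical budget becomes $\sqrt d$.

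Empirically, AIAs often fail on models where MIAs succeed [31], and they often do no better than imputation [17]. Section 7 proves a statement of this kind for all attacks. Per-attribute DP [12] obtains finer guarantees by imposing more conditions on the mechanism. Roburin et al. [25] amplify privacy through entries that are missing from the mechanism's input, while our mechanism sees the whole record. Lu and Sridharan [19] measure predictive gain for an adversary who holds a random part of the dataset.

Our proofs build on several ideas from other fields. Meir and Wigderson [21] and Smal and Talebanfard [27] bound the number of predictable coordinates of a distribution that is close to *uniform*. Theorem 5.1 is a statement of this type for an arbitrary reference distribution. When noise consists only of blanks, the upper bound follows from the chain-rule argument behind the area theorem [1] and the pinning lemma [22], as in Proposition 5.4. For general noise we use a score identity, related to the generalized area theorem [20], the I-MMSE relation [15], and the square-root bound on the influence of monotone functions [23].

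The lower bounds use leftover hashing [16], random binning [26], and the square-root fluctuations known from finite-blocklength coding [24]. One gadget is inspired by Talagrand's monotone function [29]. Dwork and Naor [10] used hashing to construct harmful auxiliary information, and the inner-product statistic in Theorem 8.2 comes from tracing attacks [11].

## 3 Background

This section fixes the setting. Table 1 collects the notation. Logarithms are natural unless marked otherwise, and $\mathrm{TV}$ and $\mathrm{KL}$ denote total variation distance and Kullback–Leibler divergence.

| Notation | Meaning |
|---|---|
| $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$ | Finite domain of records with $d$ attributes |
| $Z\sim\pi$ | Target record and its prior (the population) |
| $D_-$ | The other records and the position of the target |
| $\theta\sim P_Z$ | Released model, with $P_z=\mathcal M(D_-\cup\{z\})$ |
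| $\pi_\theta$ | Posterior of $Z$ given $\theta$ |
| $Y$, $Y_{-i}$ | Background knowledge, with and without entry $i$ |
| $q$, $p=1-q$ | Probability that an entry of $Y$ is replaced, or kept |

**Table 1: Notation.**

### 3.1 Differential Privacy

*Definition 3.1 (DP [9] and zCDP [4]).* A mechanism $\mathcal M\colon\mathcal Z^n\to\Theta$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all events $E$ and all $D,D'$ that differ in one record. It is $\varepsilon$-DP if $\delta=0$. It is $\rho$-zCDP if, for all such $D,D'$, the Rényi divergence of each order $\alpha>1$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\alpha\rho$.

### 3.2 Leakage of a released model

Throughout, $D_-$ is fixed and $\pi$ is arbitrary. When $\Theta$ is continuous, statements about every $\theta$ hold outside a null set. Let $\iota_\theta(z)=\log(\pi_\theta(z)/\pi(z))$. We summarize the privacy loss by
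$$\Lambda_\theta^2=\mathbb E_{z\sim\pi_\theta}\big[\max\{\iota_\theta(z),0\}^2\big]+2\,\mathrm{KL}(\pi_\theta\|\pi),\qquad \Lambda^2=\mathbb E_\theta\Lambda_\theta^2 .$$
Lemma A.1 shows that $\Lambda_\theta^2\le\frac54\varepsilon^2$ under $\varepsilon$-DP, and that $\Lambda\le\rho+3\sqrt\rho$ under $\rho$-zCDP.

## 4 Attribute Inference beyond Imputation

### 4.1 The adversary

We use the informed adversary of [2, 14] and specify its knowledge about the target.

*Definition 4.1 (Informed Adversary with a Noisy Dossier).* Let $0<q<1$, and let $\nu_i$ be any distribution on $\mathcal Z_i\cup\{\bot\}$. The *dossier* $Y$ has $Y_i=Z_i$ with probability $p=1-q$. Otherwise, $Y_i$ is drawn from $\nu_i$. These choices and draws are independent of each other and of $(Z,\theta)$. An adversary who attacks attribute $i$ has access to

1. the dataset $D_-$, the prior $\pi$, and the noise model,
2. the mechanism $\mathcal M$ and the model $\theta$,
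3. the dossier entries $Y_{-i}$.

If every $\nu_i$ is concentrated on $\bot$, we speak of a *dossier with blanks*.

Further side information is allowed if, given $Z$, it is independent of $(Y,\theta)$. Conditioning on it only changes $\pi$.

### 4.2 Performance metrics

As in [2, 14], a guess $t$ for attribute $i$ succeeds if $l_i(Z_i,t)\le\eta$, for an arbitrary error function $l_i$ and threshold $\eta$. An *imputer* is a guessing rule that does not see $\theta$.

*Definition 4.2 (Gain and Disclosure).* The *gain* on attribute $i$ is
$$G_i=\max_A\Pr\big[l_i(Z_i,A(Y_{-i},\theta))\le\eta\big]-\max_B\Pr\big[l_i(Z_i,B(Y_{-i}))\le\eta\big].$$
The *disclosure* of attribute $i$ by the model $\theta$ is
$$\Delta_i(\theta)=\mathbb E\Big[\mathrm{TV}\big(\mathrm{Law}(Z_i\mid Y_{-i},\theta),\ \mathrm{Law}(Z_i\mid Y_{-i})\big)\ \Big|\ \theta\Big].$$

Both metrics avoid the privacy fallacy, since the imputer already knows the population. Disclosure controls all success criteria at once: $0\le G_i\le\mathbb E\Delta_i(\theta)$ by Lemma A.2.

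The known prior-free bound under $\varepsilon$-DP is $G_i\le\tanh(\varepsilon/2)$ [18], and the same quantity bounds U-ReRo [14]. It equals $0.96$ at $\varepsilon=4$ and exceeds $0.999$ at $\varepsilon=8$.

*Remark.* Both endpoints of $q$ must be excluded. For $q=0$, take $d$ independent uniform bits and release their parity by randomized response. For $q=1$, take $d$ copies of one uniform bit and release that bit by randomized response. In both cases, all $d$ attributes have gain $\frac12\tanh(\varepsilon/2)$.

## 5 Dimension-Free Bound on Exposed Attributes

Our main inequality applies to every mechanism.

**Theorem 5.1 (Disclosure Inequality).** *For every prior, every model $\theta$, and every set $J$ of attributes,*
$$\sum_{i\in J}\Delta_i(\theta)^2\le\frac54\,\Lambda_\theta\sqrt{\frac{|J|}{p^3q}} .$$

The intuition is as follows. Consider the evidence that a dossier belongs to the person on whom $\theta$ was trained. If $\theta$ discloses attribute $i$, then corrupting entry $i$ lowers this evidence. If $\theta$ discloses many attributes, the evidence must therefore fall quickly as the noise rate grows. However, changing the noise rate on $J$ by much less than $1/\sqrt{|J|}$ is statistically undetectable, and the privacy loss bounds the total evidence.

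Since $J$ is arbitrary, we may take it to be the set of disclosed attributes. The left side then grows like $|J|$ and the right side like $\sqrt{|J|}$, so $|J|$ is bounded.

**Theorem 5.2 ($\varepsilon$-DP Exposes $O(\varepsilon^2)$ Attributes).** *Let $\gamma>0$ and*
$$N(\varepsilon,\gamma)=\frac{2\varepsilon^2}{p^3q\,\gamma^4}.$$
*The following statements hold for every domain, prior, and success criterion.*

1. *If $\mathcal M$ is $\varepsilon$-DP, then for every $\theta$ at most $N(\varepsilon,\gamma)$ attributes have $\Delta_i(\theta)\ge\gamma$.*
2. *If $\mathcal M$ is $\varepsilon$-DP, then at most $N(\varepsilon,\gamma)$ attributes have $\mathbb E\Delta_i(\theta)\ge\gamma$. In particular, at most that many have $G_i\ge\gamma$.*
3. *If $\mathcal M$ is $\rho$-zCDP, statement 2 holds with $N(\rho+3\sqrt\rho,\gamma)$.*
4. *If $\mathcal M$ is $(\varepsilon,\delta)$-DP, at most $N(2\varepsilon,\gamma)$ attributes have $G_i\ge\gamma+\delta$.*

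Gain is an average over the population, so one may worry about atypical people. Because the theorem holds for all priors, it also gives a guarantee for each record.

**Corollary 5.3 (Guarantee for Every Record).** *Let $\mathcal M$ be $\varepsilon$-DP, let $J\neq\emptyset$, and fix attacks $(A_i)_{i\in J}$. There are randomized imputers $(B_i)_{i\in J}$ such that, for every $z\in\mathcal Z$,*
$$\frac1{|J|}\sum_{i\in J}\Big(\Pr[A_i\text{ succeeds}\mid Z=z]-\Pr[B_i\text{ succeeds}\mid Z=z]\Big)\le\Big(\frac{2\varepsilon^2}{p^3q|J|}\Big)^{1/4}.$$

For dossiers with blanks, the classical chain-rule argument gives better constants.

**Proposition 5.4 (Dossiers with Blanks).** *Let $\mathcal M$ be $\varepsilon$-DP. Put $u=\varepsilon/(1-e^{-\varepsilon})$ and $C(\varepsilon)=u-1-\log u$. For a dossier with blanks, every $\theta$ and every $J\ne\emptyset$,*
$$\frac1{|J|}\sum_{i\in J}\Delta_i(\theta)^2\le\frac{C(\varepsilon)}2\,\max_k\Pr[\mathrm{Bin}(|J|-1,p)=k].$$
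*If the attributes are independent under $\pi$, then also $\sum_{i=1}^d\Delta_i(\theta)^2\le\varepsilon/(2q)$.*

For example, let $q=1/2$. At $\varepsilon=4$, the mean gain over any $100$ attributes is at most $0.26$. At $\varepsilon=8$, the mean gain over any $10^4$ attributes is at most $0.15$.

## 6 Tightness of the Bound

For independent attributes, Proposition 5.4 allows only $\varepsilon/(2q\gamma^2)$ exposed attributes. One might suspect that the squares in Theorem 5.2 are an artifact of its proof. They are the true cost of correlation.

**Theorem 6.1 (Matching Lower Bound).** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $\varepsilon\ge1$, $0<q\le1/2$ and $0<\gamma\le\gamma_0$. Then there are a domain, a prior, success criteria and an $\varepsilon$-DP mechanism such that, for a dossier with blanks, at least*
$$\frac{c\,\varepsilon^2}{q\,\gamma^4}$$
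*attributes have $G_i\ge\gamma$. With binary attributes and exact guesses, at least $c\,\varepsilon^2/q$ attributes can have $G_i\ge1/10$.*

Thus the worst-case number of exposed attributes is $\Theta(\varepsilon^2/(q\gamma^4))$ throughout this range. Each factor comes from one step of the construction.

- **The factor $\gamma^{-4}$.** We build a block of about $\gamma^{-4}$ attributes with a one-bit key. The dossier contains a hint of strength about $\gamma$ on each unknown attribute, and the key is needed to make full use of it.
- **The factor $\varepsilon^2$.** We take $w$ blocks and correlate their keys so that the dossier falls only $O(\sqrt w)$ bits short of determining them all. Each key stays hidden until the model supplies these bits.
- **The factor $1/q$.** We split each attribute into about $1/q$ shares.

The second step also shows that protection can fail completely at the critical budget.

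**Proposition 6.2 (Critical Budget).** *For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. Let $\varepsilon\ge C_\alpha\sqrt d$, and fix any noise model on $\{\pm1\}^d$ with $\nu_1=\dots=\nu_d$. There are a prior and an $\varepsilon$-DP mechanism such that $Z$ can be recovered from $(Y,\theta)$ with probability at least $1-\alpha$, while the best imputers have mean accuracy at most $\frac12+\alpha$.*

For fixed $q$, Corollary 5.3 shows in contrast that the mean gain vanishes whenever $\varepsilon=o(\sqrt d)$.

## 7 U-ReRo and Imputation

Let $(Z',Y')$ be an independent non-participant together with their dossier. The attribute advantage [30], which is U-ReRo applied to AIAs [14], is
$$\mathrm{Adv}_{\mathrm{AIA}}(A)=\Pr\big[l_i(Z_i,A(Y_{-i},\theta))\le\eta\big]-\Pr\big[l_i(Z'_i,A(Y'_{-i},\theta))\le\eta\big].$$

This metric does not obey Theorem 5.2. Take $d$ copies of one uniform bit, release the bit by randomized response, and let $A$ output $\theta$. The advantage is $\frac12\tanh(\varepsilon/2)$ on every attribute, which attains the bound of [14] for binary attributes. Yet a dossier with blanks already reveals the attribute except with probability $q^{d-1}$. The advantage is large because $A$ does badly on non-participants.

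This example reflects the general situation. Given any attack $A$, define a membership test $T_A(y_{-i},\theta)$ as follows:

1. Impute a value $\tilde t\sim\mathrm{Law}(Z_i\mid Y_{-i}=y_{-i})$.
2. Answer "member" if $l_i(\tilde t,A(y_{-i},\theta))\le\eta$.

This test never sees attribute $i$. Its advantage $\mathrm{Adv}_{\mathrm{MIA}}(T_A)$ is its acceptance probability on $(Y_{-i},\theta)$ minus that on $(Y'_{-i},\theta)$.

**Proposition 7.1 (Attribute Advantage Reduces to Membership and Imputation).** *Every attack $A$ on attribute $i$ satisfies*
$$\big|\mathrm{Adv}_{\mathrm{AIA}}(A)-\mathrm{Adv}_{\mathrm{MIA}}(T_A)\big|\le\mathbb E\Delta_i(\theta).$$
*Under $\varepsilon$-DP, the right side is below $\gamma$ for all but $N(\varepsilon,\gamma)$ attributes.*

U-ReRo remains a valid measure of the effect of participation. On most attributes, however, the effect that it detects is membership. A curator for whom membership is not sensitive should calibrate to the gain.

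## 8 Consequences for Reconstruction and Noise Calibration

### 8.1 Reconstruction from a noisy copy

The same principle applies to DRAs. Let $\mathcal Z$ be a finite subset of $\mathbb R^d$, and let the adversary hold $Y=Z+\tau\zeta$, where $\zeta$ is an independent standard Gaussian vector. Write $\mathrm{mmse}(Z\mid V)=\mathbb E\|Z-\mathbb E[Z\mid V]\|^2$.

**Theorem 8.1 (Prior-Free Reconstruction Bound).** *For every prior and mechanism,*
$$\mathrm{mmse}(Z\mid Y)-\mathrm{mmse}(Z\mid Y,\theta)\le\tau^2\Lambda\sqrt{2d}.$$
*Under $\varepsilon$-DP, this is at most $1.6\,\tau^2\varepsilon\sqrt d$. Conversely, for each $\tau>0$ there are $c_\tau,C_\tau>0$ such that, if $\varepsilon\ge C_\tau\sqrt d$, some prior and $\varepsilon$-DP mechanism make the left side at least $c_\tau d$.*

The noisy copy itself has squared error $\tau^2d$. The model improves the best reconstruction by at most a fraction $1.6\,\varepsilon/\sqrt d$ of this amount, with no assumption on the entropy of the data.

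### 8.2 Publishing counts

Let $\mathcal Z=\{\pm1\}^d$. A mechanism publishes the $d$ column sums with *error* $\sigma$ if
$$\mathbb E\Big\|\mathcal M(D)-\sum_{z\in D}z\Big\|^2\le\sigma^2d\quad\text{for all }D\in\mathcal Z^n.$$
On large datasets, resisting membership inference needs error of order $\sqrt d$, up to logarithmic factors [5, 11].

**Theorem 8.2 (The Critical Error Is $d^{1/4}$).** *Fix $q\in(0,1)$ and let $d\to\infty$.*

1. *If $\sigma/d^{1/4}\to\infty$, adding Gaussian noise of standard deviation $\sigma$ to each sum gives $\frac1d\sum_iG_i\to0$, uniformly over all priors and all $\nu_i$.*
2. *Let $\sigma/d^{1/4}\to0$ and $n\ge\sqrt d$, and consider a dossier with blanks. For every mechanism with error $\sigma$, there are a dataset $D_-$ and a prior such that an attack recovers the whole record with probability $1-o(1)$, while the best imputers have mean accuracy $\frac12+o(1)$.*

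Table 2 places these results between the two previously known regimes.

| Protected information | Assumption on the prior | Critical budget | Source |
|---|---|---|---|
| Membership | None | Constant | [14, 30] |
| Typical attribute, noisy dossier | None | $\sqrt d$ | Cor. 5.3, Prop. 6.2 |
| Record, given a noisy copy | None | $\sqrt d$ | Thm. 8.1 |
| Record | Entropy of order $d$ | $d$ | [2, 7] |

**Table 2: Order of the budget at which protection is lost.**

## 9 Discussion and Future Work

To apply the results, a curator chooses a family $J$ of sensitive attributes, a noise rate for the adversary's knowledge of them, and a tolerated mean gain. Corollary 5.3 or Proposition 5.4 then gives an admissible $\varepsilon$. No model of the population is needed, and the adversary may know the attributes outside $J$ exactly. The benefit is greatest for wide records, such as genotypes or purchase histories.

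The guarantee has limits. It bounds how many attributes are exposed, but not which ones, so a mechanism may spend its whole budget on the most sensitive attribute. Disclosure is averaged over the dossier noise, so a rare dossier may expose many attributes. The noise must be independent across entries and of the mechanism. Finally, the imputer is computationally unbounded, and a model may make feasible an inference that was otherwise possible only in principle.

The populations in our lower bounds are artificial, and real ones may admit better bounds. The construction that attains $\gamma^{-4}$ uses large alphabets and asks for one bit of each attribute. For binary attributes, we have settled the dependence on $\varepsilon$ and $q$, but the exponent of $\gamma$ remains open.

## 10 Conclusion

A large privacy budget still has a meaning that holds in every population. If the adversary's background knowledge is noisy, a budget $\varepsilon\ge1$ exposes at most on the order of $\varepsilon^2$ attributes beyond imputation, and this is tight. Typical attributes of a $d$-dimensional record therefore remain protected for budgets well below $\sqrt d$. For publishing counts, calibrating to this risk lowers the required error from order $\sqrt d$ to order $d^{1/4}$, and no mechanism can lower it further.

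# A Appendix of Proofs

## A.1 Upper bounds

**Lemma A.1.**

*(a) Let $Y$ be any observation that is independent of $\theta$ given $Z$. Let $g_\theta$ be the logarithm of the density ratio of $Y$ under the priors $\pi_\theta$ and $\pi$. Then $\mathbb E[g_\theta(Y)^2\mid\theta]\le\Lambda_\theta^2$.*

*(b) Under $\varepsilon$-DP, $\Lambda_\theta^2\le\frac54\varepsilon^2$ and $\mathrm{KL}(\pi_\theta\|\pi)\le\min\{\varepsilon,C(\varepsilon)\}$.*

*(c) Under $\rho$-zCDP, $\Lambda\le\rho+3\sqrt\rho$.*

*Proof.* Write $r=\pi_\theta/\pi$ on the support of $\pi$.

(a) The function
$$\psi(x)=x\max\{\log x,0\}^2+2(x\log x-x+1)$$
is convex on $[0,\infty)$, and $\mathbb E_\pi\psi(r)=\Lambda_\theta^2$. Moreover, $\psi(x)\ge x\log^2x$. This is clear for $x\ge1$, and for $x=e^{-t}<1$ it is the inequality $e^t\ge1+t+t^2/2$. The density ratio of $Y$ is $L=\mathbb E_\pi[r(Z)\mid Y]$. By Jensen's inequality,
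$$\mathbb E[g_\theta^2\mid\theta]=\mathbb E_\pi[L\log^2L]\le\mathbb E_\pi\psi(L)\le\Lambda_\theta^2 .$$

(b) By Bayes' rule, $r$ takes values in $[t,te^\varepsilon]$, where $0<t=\min r\le1$. Hence $\iota_\theta\le\varepsilon$, and so $\mathrm{KL}\le\varepsilon$. Hoeffding's lemma gives
$$1=\mathbb E_{\pi_\theta}e^{-\iota_\theta}\le\exp(-\mathrm{KL}+\varepsilon^2/8).$$
Thus $\Lambda_\theta^2\le\varepsilon^2+\varepsilon^2/4$. Finally, the convex function $x\log(x/t)$ lies below its chord $u(x-t)$ on $[t,te^\varepsilon]$. Therefore $\mathrm{KL}\le\log t+u(1-t)\le u-1-\log u$, as in [8].

(c) We have $\iota_\theta(z)=\log(P_z(\theta)/\bar P(\theta))$, where $\bar P=\sum_{z'}\pi(z')P_{z'}$. Let $\iota=\iota_\theta(Z)$. For $\lambda>0$, convexity of $x^{-\lambda}$ and zCDP give $\mathbb Ee^{\lambda\iota}\le e^{\lambda(1+\lambda)\rho}$. Consequently, $\mathbb E\iota\le\rho$ and $\Pr[\iota\ge\rho+t]\le e^{-t^2/(4\rho)}$ for $t\ge0$. Integrating gives $\mathbb E\max\{\iota-\rho,0\}^2\le4\rho$. Hence
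$$\Lambda^2\le(\rho+2\sqrt\rho)^2+2\rho\le(\rho+3\sqrt\rho)^2.\qquad\square$$

**Lemma A.2.** *Given $(Y_{-i},\theta)$, draw $\tilde Z_i$ from $\mathrm{Law}(Z_i\mid Y_{-i})$. Every function $f$ with values in $[0,1]$ satisfies*
$$\big|\mathbb Ef(Z_i,Y_{-i},\theta)-\mathbb Ef(\tilde Z_i,Y_{-i},\theta)\big|\le\mathbb E\Delta_i(\theta).$$
*In particular, $0\le G_i\le\mathbb E\Delta_i(\theta)$.*

*Proof.* For the first claim, condition on $(Y_{-i},\theta)$ and use the definition of total variation. Now let $f$ be the success probability of an attack. Given $Y_{-i}$, the model is independent of $\tilde Z_i$, so the success against $\tilde Z_i$ is at most that of the best imputer. This bounds $G_i$ from above. An attack may ignore $\theta$, so $G_i\ge0$. $\square$

**Proof of Theorem 5.1.** Fix $\theta$ and put $\mu=\pi_\theta$ and $v=|J|p/q$. Subscripts $\mu$ and $\pi$ indicate the law of $Z$. We use the same letters for the induced laws of $Y$.

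If $J$ is empty or $\Lambda_\theta=0$, the left side is zero. If $\Lambda_\theta^2>2|J|q/p$, then $|J|\le\Lambda_\theta\sqrt{v/2}$, and the claim follows from $\Delta_i\le1$. We may therefore assume
$$0<\Lambda_\theta^2\le2|J|q/p.\tag{1}$$

*Step 1: a score identity.* Let $Q_i(y\mid z)=p\,\mathbf 1[y=z]+q\,\nu_i(y)$ and
$$W_i=\frac{\nu_i(Y_i)}{Q_i(Y_i\mid Z_i)}-1,\qquad W=\sum_{i\in J}W_i .$$
Given $Z$, the variables $W_i+1$ are independent, have mean $1$, and lie in $[0,1/q]$. Hence $W_i\le p/q$, $\mathbb E[W_i^2\mid Z]\le p/q$, and $\mathbb E[W^2\mid Z]\le v$.

Let $Y^{(i)}$ be $Y$ with entry $i$ replaced by a fresh draw from $\nu_i$. Given $Z$, its density with respect to the law of $Y$ is $W_i+1$. Under either prior, every function $f$ therefore satisfies
$$\sum_{i\in J}\mathbb E\big[f(Y^{(i)})-f(Y)\big]=\mathbb E[f(Y)W].\tag{2}$$

*Step 2: one entry.* Let $L(y)=\mu(y)/\pi(y)$ and $g=\log L$. Define
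$$\kappa_i=\mathbb E_\mu\,\mathrm{KL}\big(\mu(Y_i\mid Y_{-i})\,\big\|\,\pi(Y_i\mid Y_{-i})\big).$$
Fix $y_{-i}$ with $\mu(y_{-i})>0$. Let $a$ and $b$ be the conditional laws of $Y_i$ under $\mu$ and $\pi$, and let $r=a/b$. Both laws dominate $q\nu_i$, so $r$ is positive and finite on the support of $\nu_i$. We have $L(y)=r(y_i)\,\mu(y_{-i})/\pi(y_{-i})$. Using $\log r\le r-1$ in the first line and $\mathbb E_br=1$ in the second,
$$\mathbb E_\mu\big[g(Y)-g(Y^{(i)})\mid y_{-i}\big]=\mathrm{KL}(a\|b)-\mathbb E_{\nu_i}\log r\ge\mathrm{KL}(a\|b)-\mathbb E_{\nu_i}[r-1],$$
$$\mathbb E_\pi\big[L(Y^{(i)})-L(Y)\mid y_{-i}\big]=\frac{\mu(y_{-i})}{\pi(y_{-i})}\,\mathbb E_{\nu_i}[r-1].$$
If $\mu(y_{-i})=0<\pi(y_{-i})$, the second conditional expectation is zero. Average the first line under $\mu$ and the second under $\pi$, and add them. The terms $\mathbb E_{\nu_i}[r-1]$ cancel. Summing over $i\in J$ and applying (2) gives
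$$\sum_{i\in J}\kappa_i\le-\mathbb E_\mu[g(Y)W]+\mathbb E_\pi[L(Y)W].\tag{3}$$

*Step 3: the two terms.* By Cauchy–Schwarz and Lemma A.1(a), the first term of (3) is at most $\Lambda_\theta\sqrt v$.

For the second term, put $\lambda=\Lambda_\theta/\sqrt{2v}$. By (1), $\lambda\le q/p$, so $\lambda W_i\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, conditional independence gives $\mathbb E_\pi e^{\lambda W}\le e^{\lambda^2v}$. By data processing, $\mathbb E_\pi[L\log L]\le\Lambda_\theta^2/2$. The variational formula for relative entropy yields
$$\lambda\,\mathbb E_\pi[LW]\le\mathbb E_\pi[L\log L]+\log\mathbb E_\pi e^{\lambda W}\le\Lambda_\theta^2 .$$
So the second term is at most $\Lambda_\theta\sqrt{2v}$, and $\sum_{i\in J}\kappa_i\le(1+\sqrt2)\Lambda_\theta\sqrt v$.

*Step 4: from $Y_i$ to $Z_i$.* Under either prior,
$$\mathrm{Law}(Y_i\mid Y_{-i})=p\,\mathrm{Law}(Z_i\mid Y_{-i})+q\,\nu_i .$$
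Hence $p\,\Delta_i(\theta)=\mathbb E_\mu\mathrm{TV}(a,b)$. Pinsker's and Jensen's inequalities give $\Delta_i(\theta)^2\le\kappa_i/(2p^2)$. The theorem follows because $(1+\sqrt2)/2\le5/4$. $\square$

**Proof of Theorem 5.2.** For statement 1, apply Theorem 5.1 to $J=\{i:\Delta_i(\theta)\ge\gamma\}$. This gives
$$|J|\le\frac{25}{16}\cdot\frac{\Lambda_\theta^2}{p^3q\gamma^4}.$$
Now use Lemma A.1(b) and $\frac{25}{16}\cdot\frac54\le2$.

For a fixed set $J$, averaging Theorem 5.1 over $\theta$ and using Jensen's inequality and Lemma A.2 gives
$$\sum_{i\in J}G_i^2\le\sum_{i\in J}\big(\mathbb E\Delta_i(\theta)\big)^2\le\frac54\,\Lambda\sqrt{\frac{|J|}{p^3q}}.\tag{4}$$
Statements 2 and 3 follow from Lemma A.1 with $J=\{i:\mathbb E\Delta_i(\theta)\ge\gamma\}$.

For statement 4, fix $z_0$ and clip each density $P_z$ to the band $[e^{-\varepsilon}P_{z_0},e^\varepsilon P_{z_0}]$. By DP, this removes mass $\delta_+\le\delta$ and adds mass $\delta_-\le\delta$. Restore total mass one by adding or removing mass $|\delta_+-\delta_-|$ inside the band. This is possible because the lower edge has mass at most one and the upper edge has mass at least one.

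The resulting $P'_z$ satisfies $\mathrm{TV}(P_z,P'_z)\le\max\{\delta_+,\delta_-\}\le\delta$. Also, $P'_z\le e^{2\varepsilon}P'_{z'}$ for all $z,z'$, which is all that the proof of statement 2 uses. Replacing $P$ by $P'$ changes each gain by at most $\delta$. $\square$

**Proof of Corollary 5.3.** Consider the finite zero-sum game in which one player picks $z$ and the other picks deterministic imputers $(B_i)_{i\in J}$. The payoff is the left side of the claim. Against any mixed strategy $\pi$, the best imputers hold the payoff to at most $|J|^{-1}\sum_{i\in J}G_i$. By Cauchy–Schwarz, (4), and Lemma A.1(b), this is at most the stated bound. The minimax theorem gives a distribution over imputers that achieves the bound for every $z$. $\square$

**Proof of Proposition 5.4.** For $S\subseteq J$, let $F(S)$ be the KL divergence between the laws of $(Z_S,Y_{[d]\setminus J})$ under $\pi_\theta$ and $\pi$. It is nondecreasing in $S$ and lies in $[0,C(\varepsilon)]$. Let $S$ be the random set of non-blank positions in $J\setminus\{i\}$. The chain rule and Pinsker's inequality give
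$$2\Delta_i(\theta)^2\le\mathbb E_S\big[F(S\cup\{i\})-F(S)\big].\tag{5}$$
Let $F_k$ be the mean of $F$ over sets of size $k$. The average of the right side of (5) over $i\in J$ is
$$\sum_k\Pr[\mathrm{Bin}(|J|-1,p)=k]\,(F_{k+1}-F_k).$$
The increments are nonnegative and sum to at most $C(\varepsilon)$. This proves the first claim.

Now let $\pi$ be a product and $J=[d]$. Let $f(x)$ be the mean of $F$ over sets that contain each position independently with probability $x$. The right sides of (5) sum to $f'(p)$. By convexity of KL, the increment
$$F(S\cup\{i\})-F(S)=\mathbb E_{\pi_\theta}\mathrm{KL}\big(\pi_\theta(Z_i\mid Z_S)\,\|\,\pi(Z_i)\big)$$
is nondecreasing in $S$. So $f'$ is nondecreasing, and $qf'(p)\le f(1)-f(p)\le\varepsilon$. $\square$

**Proof of Proposition 7.1.** The pair $(Z',Y')$ is independent of $\theta$. Thus the success of $A$ on the non-participant equals the acceptance probability of $T_A$ on $(Y'_{-i},\theta)$. On the participant, the two probabilities differ by at most $\mathbb E\Delta_i(\theta)$, by Lemma A.2. The last claim is Theorem 5.2(2). $\square$

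## A.2 Lower bounds

For a uniform sign $s$ and an observation $V$, define
$$\mathrm{bias}(s\mid V)=\mathbb E\big|\mathbb E[s\mid V]\big|=\mathrm{TV}\big(\mathrm{Law}(V\mid s=1),\mathrm{Law}(V\mid s=-1)\big).$$
The best guess of $s$ succeeds with probability $(1+\mathrm{bias}(s\mid V))/2$.

To *share* a sign among $m$ positions means to give them uniform signs conditioned on having that sign as their product. Any $m-1$ shares are independent of the shared sign.

Below, we describe $\varepsilon$-DP randomizers of a single record. Applying such a randomizer independently to every record gives an $\varepsilon$-DP mechanism. The reports of the other records carry no information about the target.

**Lemma A.3 (Leftover Hashing, cf. [16]).** *Let $K$ take finitely many values, and let $h$ be a uniformly random function into $\{0,1\}^R$, independent of $(K,V)$. Suppose that $\Pr(K\mid V)\le\beta^22^{-R}$ with probability at least $1-\beta$. Then replacing $h(K)$ by an independent uniform string changes the law of $(h,h(K),V)$ by at most $2\beta$ in total variation.*

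*Proof.* Condition on $V$. Call a value of $K$ light if its conditional probability is at most $\beta^22^{-R}$. The other values contribute at most their mass to the distance, and this mass is at most $\beta$ on average. The light mass that $h$ sends to a fixed string has variance at most $2^{-R}\cdot\beta^22^{-R}$. Its expected absolute deviation is thus at most $\beta2^{-R}$. Summing over strings shows that the light values contribute at most $\beta/2$. $\square$

**Lemma A.4 (Revealing $w$ Keys with $O(\sqrt w)$ Bits).** *For each $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. Let $(s^j,Y^j)$, $j=1,\dots,w$, be i.i.d. pairs in which $s^j$ is a uniform sign. Put $K=(s^1,\dots,s^w)$, and let $Y^{-j}$ consist of all $Y^{j'}$ with $j'\ne j$. Assume $1\le w\le c_\beta\varepsilon^2$.*

*Then there is a finite-valued label $\Gamma$, generated from $K$ and independent randomness, and an $\varepsilon$-DP randomizer $(K,\Gamma)\mapsto\theta$, such that for every $j$:*

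1. *$\mathrm{bias}(s^j\mid\Gamma,Y^{-j})\le4\beta$;*
2. *$K$ can be recovered from $(\Gamma,Y^{-j},\theta)$ with probability at least $1-3\beta$.*

*Proof.* For $k\in\{\pm1\}^w$, let
$$\Sigma_j(k)=-\sum_{j'\ne j}\log_2\Pr[s^{j'}=k^{j'}\mid Y^{j'}].$$
The summands of $\Sigma_j(K)$ are independent. Each has second moment at most $2\max_{0<x\le1}x\log_2^2x<3$. The mean $H$ of $\Sigma_j(K)$ does not depend on $j$. With $t=\sqrt{3w/\beta}$, Chebyshev's inequality gives $|\Sigma_j(K)-H|\le t$ with probability at least $1-\beta$. Set
$$R=\max\{0,\lfloor H-t-2\log_2(1/\beta)\rfloor\},\qquad b=\lceil2t+3\log_2(1/\beta)\rceil+2 .$$

Choose independent uniformly random functions $h$ and $h'$ from $\{\pm1\}^w$ to strings of $R$ and $b$ bits. Let $\Gamma=(h,h',h(K))$. The randomizer outputs $h'(K)$ with probability $1-\beta$, and a uniform string otherwise. Every output has probability between $\beta2^{-b}$ and $1$. Its budget is therefore at most $b\log2+\log(1/\beta)=O_\beta(\sqrt w)$, which is at most $\varepsilon$ for a suitable $c_\beta$.

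For claim 1, take $V=(s^j,Y^{-j})$, so that $\Pr(K\mid V)=2^{-\Sigma_j(K)}$. If $R>0$, Lemma A.3 applies. If $R=0$, its conclusion is trivial. Once $h(K)$ is replaced by a uniform string, $s^j$ is independent of $(\Gamma,Y^{-j})$. Hence no guess of $s^j$ succeeds with probability above $\frac12+2\beta$.

For claim 2, list all $k$ with $\Sigma_j(k)\le H+t$. This list has at most $2^{H+t+1}$ elements, and it contains $K$ with probability at least $1-\beta$. Some other element collides with $K$ under both $h$ and $h'$ with probability at most $2^{H+t+1-R-b}\le\beta$. Finally, $\theta=h'(K)$ with probability at least $1-\beta$. Outside these three failures, $K$ is the unique element of the list that matches $\Gamma$ and $\theta$. $\square$

**Lemma A.5 (One Key Weakly Exposes a Block).** *Let $p\in[\frac12,\frac45]$, let $\ell\ge8$ be an integer, and put $a=\ell^2+1$ and $c_1=e^{-4}/80$. There is a random block $X=(X_1,\dots,X_a)$ and a uniform sign $s$ determined by $X$, where each $X_i$ is a vector of signs whose first entry $T_i$ is uniform, with the following property.*

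*Let $O$ and $O'$ be observations, each independent of $X$ given $s$, such that $\mathrm{bias}(s\mid O')-\mathrm{bias}(s\mid O)\ge0.45$. Then for all $i$ and all $S\subseteq[a]\setminus\{i\}$ with $\big||S|-p\ell^2\big|\le\ell$,*
$$\mathrm{bias}(T_i\mid X_S,O')-\mathrm{bias}(T_i\mid X_S,O)\ge c_1/\sqrt\ell .$$

*Proof.* Let $k_1=\lfloor p\ell^2+\ell\rfloor$ and $\lambda=\big(64\binom{k_1}{\ell}\big)^{-1/2}$. Draw independent uniform signs $s,T_1,\dots,T_a$. For each $\ell$-subset $I\subseteq[a]$, draw an independent sign $\xi_I$ with mean $\lambda$, and put
$$e_I=s\,\xi_I\prod_{r\in I}T_r .$$
For each $I$ and each $(\ell-1)$-subset of $I$, share $e_I$ among that subset. Also share $s$ among all of $[a]$. All sharings use independent randomness. Let $X_r$ consist of $T_r$ and the shares held by position $r$.

*What $X_S$ reveals.* Let $k=|S|$. Since $S\ne[a]$, observing $X_S$ is equivalent, up to independent randomness, to observing $T_S$ and all $e_I$ with $|I\cap S|\ge\ell-1$. After dividing out the known signs $T_S$, these are

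- $n_0=\binom k\ell$ noisy copies $s\,\xi_I$ of $s$, which we denote by $V_0$;
- for each $r\notin S$, a further $n_1=\binom k{\ell-1}$ noisy copies of $sT_r$.

All copies use distinct noise variables. The signs $s$, $(sT_r)_{r\notin S}$ and $(T_r)_{r\in S}$ are independent, and $T_i=s\cdot(sT_i)$. Let $\phi(m)$ be the bias of a uniform sign given $m$ noisy copies. Independence gives
$$\mathrm{bias}(T_i\mid X_S,O)=\phi(n_1)\,\mathrm{bias}(s\mid V_0,O),$$
and likewise for $O'$. Total variation is subadditive on products, so $\mathrm{bias}(s\mid V_0,O)\le\phi(n_0)+\mathrm{bias}(s\mid O)$. Also, $\mathrm{bias}(s\mid V_0,O')\ge\mathrm{bias}(s\mid O')$. The difference in the lemma is therefore at least
$$\phi(n_1)\,\big(0.45-\phi(n_0)\big).\tag{6}$$

*Estimating $\phi$.* Suppose $x=\lambda^2m\le1/64$. For independent uniform signs $y_1,\dots,y_m$,
$$\phi(m)=\tfrac12\,\mathbb E\Big|\prod_r(1+\lambda y_r)-\prod_r(1-\lambda y_r)\Big|=\mathbb E\Big|\lambda\sum_ry_r+\mathrm{Rem}\Big|,$$
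where $\mathrm{Rem}$ collects the terms of odd degree at least three. By orthogonality, $\mathbb E\,\mathrm{Rem}^2\le\sum_{j\ge3}x^j/j!\le x^3$, so $\mathbb E|\mathrm{Rem}|\le\sqrt x/64$. Khintchine's inequality gives $\sqrt{x/3}\le\mathbb E|\lambda\sum_ry_r|\le\sqrt x$. Hence
$$\tfrac12\sqrt x\le\phi(m)\le2\sqrt x .$$

*Estimating $n_0$ and $n_1$.* Every integer $k$ with $|k-p\ell^2|\le\ell$ satisfies $\ell^2/4\le k-\ell+1\le\ell^2$. So $\binom{k+1}\ell/\binom k\ell\le1+4/\ell$ in this range. Since $0\le k_1-k\le2\ell$,
$$e^{-8}/64\le\lambda^2n_0\le1/64 .$$
Moreover, $n_1=n_0\ell/(k-\ell+1)$ lies in $[n_0/\ell,n_0]$. It follows that $\phi(n_0)\le1/4$ and $\phi(n_1)\ge e^{-4}/(16\sqrt\ell)$. Substituting in (6) proves the lemma. $\square$

**Proof of Theorem 6.1.** All attributes are vectors of signs, and a guess succeeds if its first sign is correct.

*Step 1: noise rate $q\in[\frac15,\frac12]$.* Fix $\beta=1/50$ and $w=\max\{1,\lfloor c_\beta\varepsilon^2\rfloor\}$, so that $w\ge c_\beta\varepsilon^2/2$. Take $w$ independent blocks from Lemma A.5, with keys $s^j$ and dossiers $Y^j$.

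If $c_\beta\varepsilon^2\ge1$, obtain $\Gamma$ and $\theta$ from Lemma A.4. Otherwise $w=1$, and we let $\Gamma$ be empty and release $s^1$ by randomized response with budget $1$. Put $O=(\Gamma,Y^{-j})$ and $O'=(O,\theta)$. In both cases,
$$\mathrm{bias}(s^j\mid O')-\mathrm{bias}(s^j\mid O)\ge\min\{1-10\beta,\tanh(1/2)\}\ge0.45 .$$
Both observations depend on block $j$ only through $s^j$.

The record consists of all $wa$ attributes, each with a copy of $\Gamma$ appended. The mechanism reads $\Gamma$ from the first attribute and computes each key as the product of its shares. It is thus defined, and $\varepsilon$-DP, on the whole product domain.

Consider attribute $i$ of block $j$, and let $S$ be the set of other non-blank positions in that block. The set $S$ is visible to both the attack and the imputer. So the gain is the average of the conditional gains given $S$, and each of these is nonnegative. By Chebyshev's inequality, $\big||S|-p\ell^2\big|\le\ell$ with probability at least $3/4$. In that case $\Gamma$ is visible and Lemma A.5 applies. Hence every attribute has gain at least
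$$\frac34\cdot\frac12\cdot\frac{c_1}{\sqrt\ell}\ge\frac{c_1}{3\sqrt\ell}.$$

For the binary claim, let block $j$ be the single attribute $s^j$, and do not append $\Gamma$. If $c_\beta\varepsilon^2\ge1$, each value of $\Gamma$ defines a prior, by conditioning, and a mechanism. By Lemma A.4, the gain averaged over $\Gamma$ and over attributes is at least $(1-3\beta)-(\frac12+2\beta)=0.4$. Fix a value of $\Gamma$ that attains at least this average. Binary gains are at most $1/2$, so at least $w/2$ attributes have gain at least $0.3$. If $c_\beta\varepsilon^2<1$, the single attribute has gain $\frac12\tanh(1/2)>1/5$.

*Step 2: general $q\le\frac12$.* Let $m=\lfloor1/(2q)\rfloor\ge1/(4q)$. Then $(1-q)^m\in[\frac12,e^{-1/4}]\subseteq[\frac12,\frac45]$. Apply Step 1 with noise rate $1-(1-q)^m$. Replace each old attribute by $m$ new ones, by sharing each of its signs. The mechanism first multiplies the shares together.

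An old attribute is revealed if all of its shares are non-blank. Otherwise, its visible shares carry no information. Now consider an attack on one share. If another share of the same old attribute is blank, the target is uniform and independent of the adversary's view. If none is blank, the attack is equivalent to an attack on the old attribute. Each gain is therefore multiplied by $(1-q)^{m-1}\ge1/2$.

We obtain at least $c_\beta\varepsilon^2\ell^2/(8q)$ attributes with gain at least $c_1/(6\sqrt\ell)$. Choose $\ell=\lfloor(c_1/(6\gamma))^2\rfloor$, which is at least $8$ when $\gamma\le\gamma_0:=c_1/18$. This proves the first claim. The binary construction gives at least $c_\beta\varepsilon^2/(16q)$ binary attributes with gain at least $1/10$. $\square$

**Proof of Proposition 6.2.** Apply Lemma A.4 with $w=d$, $s^j=Z_j$ for a uniform record $Z$, $Y^j=Y_j$, and $\beta=\alpha/5$. Given $\Gamma$, consider the failure probability of the attack and the excess of the best mean imputation accuracy over $1/2$. Both are nonnegative, and their sum has expectation at most $3\beta+2\beta=\alpha$. Condition on a value of $\Gamma$ for which the sum is at most $\alpha$. $\square$

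## A.3 Reconstruction and counts

**Proof of Theorem 8.1.** Let $L_\theta(y)$ be the ratio of the densities of $Y$ under $\pi_\theta$ and $\pi$, and let $g_\theta=\log L_\theta$. Differentiating the two finite Gaussian mixtures gives
$$\tau^2\nabla g_\theta(y)=\mathbb E[Z\mid y,\theta]-\mathbb E[Z\mid y].$$
By orthogonality, the left side of the theorem equals $\tau^4\,\mathbb E\|\nabla g_\theta(Y)\|^2$. Since $\mathcal Z$ is finite, the first two derivatives of $g_\theta$ are bounded uniformly in $y$ and $\theta$.

Write $\nabla^2$ for the Laplacian, so that
$$\nabla^2g_\theta=\frac{\nabla^2L_\theta}{L_\theta}-\|\nabla g_\theta\|^2 .$$
The function $L_\theta$ is linear in $\pi_\theta$, and $\mathbb E_\theta L_\theta\equiv1$. Therefore
$$\mathbb E\Big[\frac{\nabla^2L_\theta(Y)}{L_\theta(Y)}\Big]=\int\pi(y)\,\mathbb E_\theta\big[\nabla^2L_\theta(y)\big]\,dy=0 .$$
Gaussian integration by parts, conditionally on $(Z,\theta)$, now gives
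$$\tau^2\,\mathbb E\|\nabla g_\theta(Y)\|^2=-\tau^2\,\mathbb E\nabla^2g_\theta(Y)=-\mathbb E\big[g_\theta(Y)(\|\zeta\|^2-d)\big]\le\Lambda\sqrt{2d}.$$
The last step uses Cauchy–Schwarz and Lemma A.1(a). Lemma A.1(b) gives the constant $\sqrt{5/2}\le1.6$.

For the converse, let $m_\tau>0$ be the MMSE of one uniform sign under this noise. Apply Lemma A.4 with $w=d$, $s^j=Z_j$ for a uniform $Z\in\{\pm1\}^d$, $Y^j=Y_j$, and $\beta=m_\tau/40$. By claim 1, the joint law of $(Z_j,Y_j)$ and $(\Gamma,Y_{-j})$ is within $2\beta$ of the product of its marginals. Estimates in $[-1,1]$ have squared error at most $4$, so $\mathrm{mmse}(Z\mid Y,\Gamma)\ge d(m_\tau-8\beta)$. By claim 2, $\mathrm{mmse}(Z\mid Y,\Gamma,\theta)\le12\beta d$. Some value of $\Gamma$ therefore gives a difference of at least $m_\tau d/2$. $\square$

**Proof of Theorem 8.2.** *Statement 1.* The sums have $\ell_2$-sensitivity $2\sqrt d$, so the Gaussian mechanism is $\rho$-zCDP with $\rho=2d/\sigma^2=o(\sqrt d)$ [4]. By (4) and Lemma A.1(c),
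$$\Big(\frac1d\sum_iG_i\Big)^2\le\frac54\cdot\frac{\rho+3\sqrt\rho}{\sqrt{p^3qd}}\to0 .$$

*Statement 2.* Choose integers $r=o(\sqrt d)$ with $\max\{1,\sigma^2\}=o(r)$. Put $\omega=(r/\sqrt d)^{1/2}$ and $t=\sqrt{d/\omega}$. Then $\omega\to0$, $t/\sqrt d\to\infty$, and $t\le d^{5/8}$.

Let the first $r$ records $Z^1,\dots,Z^r$ be independent and uniform, and fix the others. Subtracting the fixed records from the output gives $V=\sum_{j\le r}Z^j+e$, where $\mathbb E\|e\|^2\le\sigma^2d$. The target is $Z=Z^j$ for an independent uniform index $j\le r$.

*The output is correlated with the target.* Let $\mathbf G$ be the Gram matrix of $Z^1,\dots,Z^r$. Since $\mathbb E\|\mathbf G-dI\|_F^2=r(r-1)d=o(d^2)$, the event $\mathcal E=\{\|\mathbf G\|_{\mathrm{op}}\le2d\}$ has probability $1-o(1)$. On this event, $\sum_{j'\le r}\langle e,Z^{j'}\rangle^2\le2d\|e\|^2$. Hence
$$\mathbb E\big[\langle e,Z\rangle^2\mathbf 1_{\mathcal E}\big]\le2\sigma^2d^2/r=o(d^2).$$
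Also, $\mathbb E\big(\sum_{j'\ne j}\langle Z^{j'},Z\rangle\big)^2=(r-1)d=o(d^2)$. Thus $\langle V,Z\rangle/d\to1$ in probability.

For large $d$ we have $\mathbb E\|V\|^2\le4rd=4\omega^2d^{3/2}$. Let $U$ be the set of blank positions. Given $(V,Z)$, the sum $\sum_{i\in U}V_iZ_i$ has mean $q\langle V,Z\rangle$ and variance at most $\|V\|^2$. By Markov's and Chebyshev's inequalities, with probability $1-o(1)$,
$$\|V\|^2\le\omega d^{3/2},\qquad|U|\le qd+t,\qquad\sum_{i\in U}V_iZ_i\ge qd/2 .\tag{7}$$

*A short list.* If the first two conditions of (7) hold, list all $z$ that agree with the dossier and satisfy $\sum_{i\in U}V_iz_i\ge qd/2$. Otherwise, let the list be empty. The list contains $Z$ with probability $1-o(1)$. By Hoeffding's inequality, its size is at most
$$2^{qd+t}\exp\Big(-\frac{q^2\sqrt d}{8\omega}\Big)\le2^{qd-3t}$$
for large $d$, because $\sqrt d/\omega=t/\sqrt\omega$.

*The population.* Let $h$ be an independent uniformly random function from $\{\pm1\}^d$ to strings of $R=\lfloor qd-2t\rfloor$ bits. Let $\Gamma$ consist of $j$, the other records, $h$, and $h(Z)$. The attack outputs an element of the list whose hash is $h(Z)$. It fails with probability at most $o(1)+2^{1-t}=o(1)$.

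For imputation, fix $i$. Given $j$, the other records, $Y_{-i}$ and $Z_i$, the record has conditional probability $2^{-|U\setminus\{i\}|}$. With probability $1-o(1)$, this is at most $2^{-(qd-t)}\le2^{-R-t}$. Lemma A.3 therefore applies with $\beta=o(1)$, uniformly in $i$. Once $h(Z)$ is replaced by a uniform string, $Z_i$ is uniform and independent of $(\Gamma,Y_{-i})$. So every imputer that knows $\Gamma$ succeeds with probability at most $\frac12+o(1)$.

Given $\Gamma$, the failure probability of the attack and the excess of the best mean imputation accuracy over $1/2$ are nonnegative. Both have expectation $o(1)$. Fix a value of $\Gamma$ for which both are $o(1)$. It determines $D_-$ and a prior, namely the uniform distribution on one fiber of $h$, with the required properties. $\square$
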